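# Model-based Reinforcement Learning When the Model Is Accurate Along Only One Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for exploration in model-based reinforcement learning (RL) usually require a model that is accurate wherever the learner may go. Luo et al. (2019) suggested that accuracy along the trajectories of the optimal policy might be enough. This paper shows that the answer depends on the transition noise. For deterministic dynamics, uniform additive noise, and noise observed in hindsight, we give an algorithm that attains the *global* maximum of the simulation-lemma lower bound over any $N$ policy–model pairs. It uses $\tilde O(CH\log N/\epsilon^2)$ episodes, where $C$ is the coverability and $H$ the horizon. It needs no realizability, and the model error enters with coefficient one. With Gaussian noise the suggestion is false: $2^{\Omega(H^{1/7})}$ episodes can be necessary even when a single given model is $2^{-\Omega(H^{1/7})}$-accurate along a near-optimal policy. For finite noise families we prove an exact dichotomy: accuracy along one policy suffices if and only if no noise law has its support inside that of another.

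## 1 Introduction

Model-based RL plans in a learned model of the environment. Such a model is rarely right everywhere, and one hopes that it need not be. A model of walking should be useful even if it cannot predict the many ways of falling over.

Luo et al. (2019) built a framework around maximizing a lower bound
$$V^{\pi,M^\star}\ge V^{\pi,M}-D(\pi,M)\tag{1.1}$$
jointly over the policy $\pi$ and the model $M$. Here $M^\star$ is the true dynamics, and $D$ measures the error of $M$ along the trajectories of $\pi$. They could optimize this bound only near a reference policy, and they assumed that $M^\star$ belongs to the model class. Their 2021 revision also reports that the conditions of their theorem conflict with one another. In a footnote, they suggested that the model may only have to be accurate along the optimal policy.

The difficulty is that the learner does not know where that policy goes. Its data come from other policies, on whose trajectories the useful model may be completely wrong, so an ordinary model loss may discard that model. Testing each pair $(\pi,M)$ on its own trajectories avoids this, but the cost is linear in the number of pairs. Existing online guarantees need the model to be accurate on the learner's data or under every policy (Ross and Bagnell, 2012; Li and Yang, 2024).

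The main contribution of this paper is an algorithm that achieves, for a wide range of dynamics,
$$V^{\hat\pi,M^\star}\ \ge\ \max_{\pi,M}\big\{V^{\pi,M}-D(\pi,M)\big\}-\tilde O\Big(\sqrt{CH\log N/T}\Big)\tag{1.2}$$
after $T$ episodes (Theorem 3.1). The term $D$ is the total variation error summed along the imagined trajectory of the pair. Nothing is assumed about how accurate any model is, or where. The only structural parameter is the coverability $C$ of Xie et al. (2023), and it does not multiply the model error. The rate is optimal up to logarithmic factors. To our knowledge, this is the first online guarantee with logarithmic dependence on $N$, in general state spaces, that charges only for the model's error along the comparator.

The algorithm runs one pair until its model is caught making a mistake. It then shares the blame for that mistake among all pairs, according to how often each would make it *in its own imagination*. Section 4 shows how to catch mistakes under several kinds of noise. For uniform noise, (1.2) gives a bound in the unsquared norm of the prediction error, the kind of loss that Luo et al. advocate.

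Section 6 shows that estimating the average error cannot replace catching individual mistakes. Under Gaussian noise, no algorithm achieves (1.2), even with polynomial losses in both the sample size and the model error. The table summarizes the results.

| Transition noise | Does accuracy along one policy suffice? |
|---|---|
| None, uniform additive, or observed in hindsight | Yes, with bound (1.2) |
| Truncated Gaussian | Yes, with polynomial losses |
| Gaussian, Laplace, or logistic | No |
| Gaussian, with resets to visited states | Yes, with (1.2) and polynomially many resets |
| A finite family of laws on a finite set | Yes if and only if no support contains another |

## 2 Notations and Preliminaries

An episode is $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, with states and actions in standard Borel spaces. We write $x=(s,a)$. The law of $s_1$ is known. The return is a known function of the episode with values in $[0,1]$. A model $M$ specifies kernels $M_h(\cdot\mid x)$, and $M^\star$ is the unknown true model.

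The learner is given a finite class $\Pi$ of Markov policies, possibly stochastic, and a finite class $\mathcal M$ of models. Let $N=|\Pi||\mathcal M|$. We do not assume that $M^\star\in\mathcal M$. The learner interacts with $M^\star$ through complete episodes.

Let $\mathbb P^{\pi,M}$ be the law of an episode, $V^{\pi,M}$ its expected return, and $\rho_h^{\pi,M}$ the law of $x_h$. We call these *real* when $M=M^\star$ and *imagined* when $M\in\mathcal M$. Imagined quantities cost no samples.

**Definition 2.1** (Xie et al., 2023). The coverability is at most $C$ if, for every $h$, some measure of total mass $C$ dominates $\rho_h^{\pi,M^\star}$ for all $\pi\in\Pi$.

The learner knows the bound $C\ge1$, but not the measures.

**Definition 2.2.** The errors of $M$ along $\pi$ are
$$D(\pi,M)=\sum_{h=1}^H\mathbb E_{x\sim\rho_h^{\pi,M}}\,\mathrm{TV}\big(M_h(\cdot\mid x),M_h^\star(\cdot\mid x)\big),\qquad \eta(\pi,M)=\mathrm{TV}\big(\mathbb P^{\pi,M},\mathbb P^{\pi,M^\star}\big).$$

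A standard form of the simulation lemma (Kearns and Singh, 2002), proved in Appendix D, gives
$$|V^{\pi,M}-V^{\pi,M^\star}|\le\eta(\pi,M)\le D(\pi,M)\le2H\,\eta(\pi,M).\tag{2.1}$$

A *noise type* restricts the form of the kernels of $M^\star$ and of the models. We use two kinds.

- **Additive noise.** Here $s'=f_h(x)+\text{noise}$ in $\mathbb R^d$. The noise law is fixed and known, and $f_h$ is arbitrary.
- **A finite family** $\mathcal P$ of laws on a finite set. States are pairs $(w,y)$ in a countable space. Each kernel is $\delta_{w'}\otimes p$, where $w'$ and $p\in\mathcal P$ depend arbitrarily on $(h,x)$.

**Definition 2.3.** A noise type is *tractable* if there are a polynomial $F=F(C,H,\log N,1/\epsilon)$ and an algorithm that, on every instance of that type, uses at most $F$ episodes and returns $\hat\pi$ with
$$\mathbb E\,V^{\hat\pi,M^\star}\ge\max_{\pi,M}\big\{V^{\pi,M^\star}-F\cdot\eta(\pi,M)\big\}-\epsilon .$$

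## 3 Algorithmic Framework

At step $h$ the learner sees an observation $z$ containing $x$, the next state $s'$, and possibly side information. Given the past, the law of $z$ depends only on $(h,x)$.

An *alarm rule* is a family of known functions $c_h^M(z)\in[0,1]$. When the pair $(\pi,M)$ is run, an alarm sounds at step $h$ with probability $c_h^M(z)$. We ask for two properties. First, silent transitions should be dominated by the model:
$$\mathbb E\big[(1-c^M_h(z))\mathbf 1\{s'\in E\}\mid x\big]\le M_h(E\mid x)\quad\text{for all }E.\tag{A1}$$
Second, alarms should be no more frequent than errors:
$$\mathbb E\big[c_h^M(z)\mid x\big]\le\mathrm{TV}\big(M_h(\cdot\mid x),M_h^\star(\cdot\mid x)\big).\tag{A2}$$
For deterministic dynamics, for example, the alarm simply reports a wrong prediction.

Index the pairs by $j=(\pi_j,M_j)$, and write $c^j=c^{M_j}$. Let $q_h^j$ denote $\rho_h^{\pi_j,M_j}$, and also its density with respect to a measure $\mu_h$ common to all $j$, such as their sum. Define
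$$\nu_h^j(z)=q_h^j(x)\,c_h^j(z),\qquad B_h(z,v)=\{j:\nu_h^j(z)\ge v\}.$$

> **Algorithm 1: Lower bound maximization by shared blame**
>
> **Inputs:** an alarm rule, a step size $\lambda$, and scores $u_j\in[0,1]$ (by default $u_j=V^{\pi_j,M_j}$). Set $w_1(j)=1$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $j_t$ from $p_t\propto w_t$ and run $\pi_{j_t}$ for one episode.
> 2. If no alarm sounds, set $B_t=\emptyset$. Otherwise, let the first alarm be at step $h$ with observation $z$. Draw $v$ uniformly from $[0,\nu_h^{j_t}(z)]$ and set $B_t=B_h(z,v)$.
> 3. Let $X_t=p_t(B_t)/(p_t(B_t)+\lambda)$. Multiply the weight of every $j$ by $1+\lambda u_j$, and the weights in $B_t$ further by $X_t$. This gives $w_{t+1}$.
>
> **Output:** the policy $\hat\pi$ that picks $t$ uniformly at the start of an episode and follows $\pi_{j_t}$.

We make two remarks. First, the algorithm is optimistic over policies and models jointly, like the meta-algorithm of Luo et al., and it builds no confidence sets.

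Second, it never estimates $D(\pi,M)$ for all pairs at once. It needs only that no pair is overcharged in expectation, and that the average charge under $p_t$ nearly equals the alarm probability.

For $K\ge1$ and $\delta\le1/2$, put $\iota=\log(2N/\delta)$ and
$$\lambda_K=\sqrt{\frac{\iota}{CHT\log(3KT)}},\qquad \epsilon_K=9\sqrt{\frac{CH\,\iota\log(3KT)}{T}}.$$

**Theorem 3.1.** *Suppose the alarm rule satisfies (A1) and (A2). With probability at least $1-\delta$, Algorithm 1 with $\lambda=\lambda_1$ satisfies*
$$V^{\hat\pi,M^\star}=\frac1T\sum_{t=1}^TV^{\pi_{j_t},M^\star}\ \ge\ \max_{\pi\in\Pi,\,M\in\mathcal M}\big\{V^{\pi,M}-D(\pi,M)\big\}-\epsilon_1 .$$

By (2.1), $\hat\pi$ is within $(2H+1)\min_M\eta(\pi,M)+\epsilon_1$ of the real value of every $\pi\in\Pi$. Proposition 6.3 shows that this factor $H$ is necessary up to a logarithm.

We prove a more general statement, which Section 4 also uses. Fix any alarm rule. When pair $j$ is run, let $\kappa_j$ be the probability of an alarm. Let $k_h^j$ be the law of $x_h$ restricted to the event that no alarm sounded before step $h$. Define
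$$E_j=\sum_h\mathbb E_{x\sim q_h^j}\,\mathbb E[c_h^j(z)\mid x].$$
Call the rule *$(K,\zeta)$-dominated* if, for every $j$, there are measures $\tilde k_h^j$ with
$$\tilde k_h^j\le k_h^j,\qquad \tilde k_h^j\le Kq_h^j,\qquad \sum_h\mathrm{mass}(k_h^j-\tilde k_h^j)\le\zeta.$$
For the analysis only, declare a first alarm of pair $j$ at $(h,x)$ *regular* with probability $(d\tilde k_h^j/dk_h^j)(x)$. An episode has an irregular first alarm with probability at most $\zeta$.

Let $A_t$ indicate an alarm in round $t$, and let $\mathbb E_t$ condition on the earlier rounds.

**Lemma 3.2 (Blame Lemma).** *Suppose the rule is $(K,\zeta)$-dominated and $\lambda\le1$. Let $G_t^j=1/p_t(B_t)$ if round $t$ has a regular alarm and $j\in B_t$, and let $G_t^j=0$ otherwise. Then*
$$\mathbb E_tG_t^j\le KE_j,\qquad \mathbb E_t[A_t-X_t]\le\zeta+\lambda CH\big(2+\log(K/\lambda)\big).$$

*Proof.* Write $dz$ for the measure obtained by weighting $x$ by $\mu_h$ and drawing $z$ from its true conditional law. On the event of a regular alarm at step $h$, the pair $(z,v)$ has density
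$$\sum_ip_t(i)\,\tilde k_h^i(x)\,c_h^i(z)\,\frac{\mathbf 1\{v\le\nu_h^i(z)\}}{\nu_h^i(z)}=\sum_{i\in B_h(z,v)}p_t(i)\,\frac{\tilde k_h^i(x)}{q_h^i(x)}\tag{3.1}$$
with respect to $dz\,dv$, for $v>0$. This is at most $Kp_t(B_h(z,v))$. Hence
$$\mathbb E_tG_t^j\le K\sum_h\iint\mathbf 1\{v\le\nu_h^j(z)\}\,dv\,dz=K\sum_h\int\nu_h^j(z)\,dz=KE_j .$$

For the second claim, note that $A_t-X_t$ is zero without an alarm and at most $\min\{1,\lambda/p_t(B_t)\}$ with one. Irregular alarms contribute at most $\zeta$.

Fix $h$ and let $m(x)=\max_i\tilde k_h^i(x)$. Since $\tilde k_h^i\le\rho_h^{\pi_i,M^\star}$, we have $\int m\,d\mu_h\le C$. Where $q_h^i(x)>m(x)/\lambda$, we have $\tilde k_h^i(x)\le\lambda q_h^i(x)$. Regular alarms at such points for the running pair $i$ therefore contribute at most $\lambda$.

Each remaining term of (3.1) has $v\le q_h^i(x)\le m(x)/\lambda$, and so $\tilde k_h^i(x)/q_h^i(x)\le\min\{K,m(x)/v\}$. The factor $p_t(B_h(z,v))$ cancels again. These terms contribute at most
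$$\lambda\int\!\!\int_0^{m(x)/\lambda}\min\Big\{K,\frac{m(x)}v\Big\}\,dv\,d\mu_h(x)\le\lambda C\big(1+\log(K/\lambda)\big).$$
Summing over $h$ completes the proof. ∎

**Proposition 3.3.** *Suppose the rule is $(K,\zeta)$-dominated and $\lambda=\lambda_K$. For any scores, with probability at least $1-\delta-T\zeta$,*
$$\frac1T\sum_t(u_{j_t}-\kappa_{j_t})\ge\max_j\{u_j-KE_j\}-\zeta-\epsilon_K .$$

*Proof.* We may assume $T\ge CH\iota$, since otherwise $\epsilon_K>2$. Then $\lambda\le1$ and $K/\lambda\le(3KT)^{3/2}$. Fix a maximizing $j$, and let $\bar u_t=\sum_ip_t(i)u_i$.

Because $p_t(B_t)(1-X_t)=\lambda X_t$, round $t$ multiplies the total weight by at most $1+\lambda\bar u_t-\lambda X_t$. Thus
$$\log w_{T+1}(j)\le\log N+\lambda\sum_t(\bar u_t-X_t).$$
With probability at least $1-T\zeta$, all first alarms are regular. In that case
$$\log w_{T+1}(j)\ge T(\lambda u_j-\lambda^2/2)-\sum_t\log(1+\lambda G_t^j).$$
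By Lemma 3.2, $\mathbb E\prod_t(1+\lambda G_t^j)\le e^{\lambda TKE_j}$. By Markov's inequality, the last sum is at most $\lambda TKE_j+\log(2/\delta)$ with probability at least $1-\delta/2$. On these events,
$$\frac1T\sum_t(\bar u_t-X_t)\ge u_j-KE_j-\frac\lambda2-\frac\iota{\lambda T}.\tag{3.2}$$

Now let $Y_t=(u_{j_t}-\kappa_{j_t})-(\bar u_t-X_t)$. Given the past, $Y_t$ lies in an interval of length 3, and $\mathbb E_tY_t=-\mathbb E_t[A_t-X_t]$. Lemma 3.2 and the Azuma–Hoeffding inequality give, with probability at least $1-\delta/2$,
$$\frac1T\sum_tY_t\ge-\zeta-\lambda CH\big(2+\log(K/\lambda)\big)-3\sqrt{\iota/T}.$$
Add this to (3.2). Apart from $\zeta$, the error terms total at most
$$4.5\,\lambda CH\log(3KT)+\frac{\iota}{\lambda T}+3\sqrt{\iota/T}\le\epsilon_K.\qquad∎$$

*Proof of Theorem 3.1.* By (A1) and induction on $h$, the real law of a silent prefix is dominated by its imagined law. So the rule is $(1,0)$-dominated.

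The law of fully silent episodes has mass $1-\kappa_j$, and it lies below both the real and the imagined law. Hence $V^{\pi_j,M^\star}\ge V^{\pi_j,M_j}-\kappa_j$. By (A2), $E_j\le D(\pi_j,M_j)$. Now apply Proposition 3.3. ∎

**Remark 3.4.** Under (A1) we have $k_h^j\le q_h^j$. So $C$ may be replaced by the coverability of the imagined occupancies, which the learner can compute. The theorem then assumes nothing about $M^\star$ beyond (A1) and (A2).

**Remark 3.5.** The rate is optimal up to logarithms, because contextual bandits with $CH$ arms are a special case. Offer $C$ arms at each step, together with the option to wait. Let a random seed in the initial state determine which arms succeed, and let the model predict that all do. The dynamics are deterministic, the coverability is at most $C+3$, and $V^{\pi,M}-D(\pi,M)$ is the real value. The regret bound $\Omega(\sqrt{CHT\log N/\log(CH)})$ of Agarwal et al. (2012) then applies.

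## 4 Alarm Design

We now construct alarm rules for increasingly difficult noise. The proofs of Propositions 4.3 and 4.4 are deferred to Appendix A.

### 4.1 Exact alarms

**Proposition 4.1.** *A rule satisfying (A1) and (A2) exists in each of the following cases.*

1. *$M^\star$ and the models are deterministic.*
2. *The noise is additive and uniform on a set $\Omega\subset\mathbb R^d$ of finite positive volume.*
3. *The observation reveals $M_h^\star(\cdot\mid x)$. This holds for any additive noise whose value is observed after the step.*

*Proof.* In case 3, take $c_h^M=(1-dM_h/dM_h^\star)_+$, evaluated at $s'$. The silent kernel is $\min\{M_h,M_h^\star\}$, and the alarm probability equals the total variation distance.

In cases 1 and 2, this density ratio is 0 or 1 and can be evaluated without knowing $M^\star$. The rule becomes $\mathbf 1\{s'\ne M_h(x)\}$ and $\mathbf 1\{s'-f_h(x)\notin\Omega\}$, respectively. ∎

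The initial state and the policies may be random in case 1, so the learner need never see a state twice.

For $\Omega=[-r,r]^d$, a shift by $t$ has total variation $1-\prod_i(1-|t_i|/2r)_+\le\|t\|_1/2r$. This gives a global, agnostic counterpart of the norm-based bound of Luo et al.

**Corollary 4.2.** *For noise uniform on $[-r,r]^d$, with probability at least $1-\delta$,*
$$V^{\hat\pi,f^\star}\ge\max_{\pi,f}\Big\{V^{\pi,f}-\frac1{2r}\sum_h\mathbb E_{x\sim\rho_h^{\pi,f}}\|f_h(x)-f_h^\star(x)\|_1\Big\}-\epsilon_1 .$$

No Lipschitz assumption on the dynamics or the value functions is needed.

### 4.2 Noise with an edge

Suppose the kernels have densities with respect to counting or Lebesgue measure. Sound the alarm when $M_h(s'\mid x)=0$. Silent transitions may now be more likely in reality than in the model. The following condition says that alarms remove enough mass to compensate. For some $b\in(0,1]$ and all $M,h,x$,
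$$\int_{\{M_h(s'\mid x)>0\}}M_h^\star(s'\mid x)^{1+b}\,M_h(s'\mid x)^{-b}\,ds'\le1.\tag{4.1}$$

**Proposition 4.3.** *Assume (4.1), and let $\epsilon\le1/2$. Run Algorithm 1 with*
$$T=\tilde O\big(CH\iota/(b^3\epsilon^4)\big),\qquad K=(TH/\delta)^{1/b},\qquad \lambda=\lambda_K,\qquad u_j=2b\epsilon V^{\pi_j,M_j}.$$
*With probability at least $1-2\delta$,*
$$V^{\hat\pi,M^\star}\ge\max_{\pi,M}\Big\{V^{\pi,M}-\frac K{2b\epsilon}D(\pi,M)\Big\}-2\epsilon .$$
*The following noise types satisfy (4.1) with a constant $b$, and are therefore tractable:*

1. *additive noise with i.i.d. coordinates whose density lives on a bounded interval and has a Lipschitz logarithm there, such as a truncated Gaussian;*
2. *a finite family in which no law has its support contained in that of another.*

### 4.3 Gaussian noise with resets

Under Gaussian noise every transition is possible in every model. Resampling the transition restores the ability to catch mistakes.

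**Proposition 4.4.** *Suppose the noise is $\mathcal N(0,\sigma^2I_d)$, and the learner may draw $\lceil dT^2H^4/\delta^2\rceil$ extra next states at each visited state–action pair. Then the bound of Theorem 3.1 holds with probability at least $1-2\delta$, with $\epsilon_1+4/T$ in place of $\epsilon_1$.*

## 5 Additional Related Work

The closest work is that of Dong et al. (2023). They select policies and models jointly from offline data, and they also charge only for the model error along the comparator. The idea of weighting a model's errors by its imagined occupancy appears in their paper. Their guarantee needs three further inputs: data that cover the comparator, an accurate estimate of the data density, and a function class that approximates the true value function of the returned policy. Theorem 3.1 needs none of these and explores on its own. Theorem 6.1 shows that its restriction on the noise cannot simply be dropped.

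Ross and Bagnell (2012) give agnostic guarantees from a supplied exploration distribution, in terms of the model error on the training data. Li and Yang (2024) allow errors that are small on average under *every* policy, and amplify them by a complexity measure of the class. Jiang (2018) bounds the sample complexity by the number of incorrect state–action pairs in a given model. Dong et al. (2021) address the problem in Luo et al.'s theorem by proving local convergence under realizability.

Exploration under coverability has been analyzed with Bellman completeness (Xie et al., 2023), and with realizable density ratios and value functions (Amortila et al., 2024). A policy class alone does not suffice (Jia et al., 2023; Krishnamurthy et al., 2025; Li et al., 2026). Our results identify when adding a model of one policy's trajectories removes that barrier.

Algorithm 1 builds on exponential weights (Auer et al., 2002). Dividing by the probability of a set is familiar from feedback graphs (Alon et al., 2017), and adding $\lambda$ to that probability is implicit exploration (Neu, 2015). Papini et al. (2019) share samples through known likelihood ratios, and the level $v$ is the auxiliary variable of slice sampling (Neal, 2003). In our setting the sampling densities are unknown, and the level $v$ lets known upper bounds stand in for them.

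The hard instances are combination locks with rich observations (Krishnamurthy et al., 2016). They also use the square-root law of covert communication (Bash et al., 2013), a subject in which containment of supports is likewise decisive (Wang et al., 2016).

## 6 Hardness Results

### 6.1 Noise that hides mistakes

**Theorem 6.1.** *Consider either of the following noise types:*

1. *a finite family containing $p_0\neq p_1$ with $\operatorname{supp}p_1\subseteq\operatorname{supp}p_0$;*
2. *additive noise on $\mathbb R$ with a density $\varphi$ such that $\chi^2(\varphi(\cdot-t),\varphi)<\infty$ for some $t\ne0$.*

*For every large $m$, there are a horizon $H=O(m^7)$, a single model $M$, a class $\Pi$ of at most $2^H$ policies with binary actions, and a family of environments with the following properties.*

- *Every environment has coverability at most $4m+9$.*
- *Every environment has a policy $\pi^\star\in\Pi$ with $V^{\pi^\star,M}=1$ and $\eta(\pi^\star,M)\le2^{1-m}$.*
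- *Every algorithm using at most $2^{m/2}$ episodes has $\mathbb E\,V^{\hat\pi,M^\star}\le1/2$ in some environment of the family.*

Case 2 includes Gaussian, Laplace and logistic noise. The algorithm may run and return arbitrary history-dependent policies. Taking $\epsilon=1/4$ in Definition 2.3 shows that these noise types are not tractable. Together with Proposition 4.3, this gives a dichotomy.

**Corollary 6.2.** *A finite noise family is tractable if and only if no law in it has its support contained in that of another.*

The proof of Theorem 6.1 is in Appendix B. The environment *marks* a trajectory by replacing $p_0$ with $p_1$ at a secret fraction $\beta$ of the $k$ steps in a block. It can read the mark back from the state when $k\beta\gg1$. The learner cannot recognize an individual mark when $k\beta^2\ll1$. Marked trajectories are likely to fail at the end.

The learner can still measure the *frequency* of marks over many episodes, so that frequency must be uninformative. Wrong actions create marks, at a rate that grows geometrically from an undetectable level. Correct actions create none. Instead, they make the existing marks louder by exactly the amount that leaves the law of the observations unchanged. This disguise survives $m$ consecutive correct actions, while the policy that is always correct meets almost no marks.

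### 6.2 The error must be summed along the imagined trajectory

One might hope to replace $D$ in Theorem 3.1 by $\eta$, or by the error summed along the real trajectory, as in Lemma 4.1 of Luo et al. Either change costs a factor of nearly $H$.

**Proposition 6.3.** *Let $H=mk$ with $m\ge8$. There are a deterministic model $M$, a class of $2^H$ policies, and a family of deterministic environments of coverability at most 4 with the following properties.*

- *Every environment has a policy $\pi^\star$ in the class with $V^{\pi^\star,M}=1$. Both $\eta(\pi^\star,M)$ and the expected number of mispredictions along the real trajectory of $\pi^\star$ are at most $2/m$.*
- *Every algorithm using $n\le2^k/(10m^2)-1$ episodes has $\mathbb E\,V^{\hat\pi,M^\star}\le1/2$ in some environment of the family.*

Taking $k=O(\log(nH))$, a guarantee of the form $V^{\pi,M}-A\,\eta(\pi,M)-1/4$ requires $A\ge m/8=\Omega(H/\log(nH))$. The proof is in Appendix C.

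## 7 Conclusions

When a model's mistakes can be caught as they happen, the lower bound (1.1) can be attained globally, without realizability and at a near-optimal rate. When the noise can hide individual mistakes, even an almost perfect model of a near-optimal policy's trajectories does not lead to efficient learning.

Our results are statistical. Algorithm 1 keeps a weight for every pair and evaluates imagined densities, so an efficient implementation remains open. The hard instances have irregular dynamics, and it would be useful to know which regularity conditions on $M^\star$ make Gaussian noise tractable. We have not optimized the exponent $1/7$.

## A Missing Proofs in Section 4

### A.1 Proof of Proposition 4.3

Fix a pair $j$, and take expectations under its imagined law. Let
$$\Lambda_h=\prod_{g<h}\frac{M_g^\star(s_{g+1}\mid x_g)}{M_g(s_{g+1}\mid x_g)}.$$
This is the density of the silent real prefix with respect to the imagined one. By (4.1), $\mathbb E\Lambda_h^{1+b}\le1$. Hence the part of $k_h^j$ exceeding $Kq_h^j$ has mass at most $\mathbb E(\Lambda_h-K)_+\le K^{-b}$, and the rule is $(K,\delta/T)$-dominated. It also satisfies (A2), because the alarm event has probability zero under the model.

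Let $\Lambda=\Lambda_{H+1}$, so that $\mathbb E\Lambda=1-\kappa_j$. By Taylor's theorem, for $y\ge0$,
$$y^{1+b}-1-(1+b)(y-1)\ge\tfrac{b(1+b)}2(1-y)_+^2 .$$
Taking expectations gives $\mathbb E(1-\Lambda)_+^2\le2\kappa_j/b$. Therefore
$$V^{\pi_j,M^\star}\ge V^{\pi_j,M_j}-\mathbb E(1-\Lambda)_+\ge V^{\pi_j,M_j}-\sqrt{2\kappa_j/b}\ge\frac{u_j-\kappa_j}{2b\epsilon}-\epsilon .$$
Apply Proposition 3.3 with $T$ large enough that $\epsilon_K+\delta/T\le2b\epsilon^2$. This proves the bound. For constant $b$, tractability follows from (2.1) on taking $\delta=\epsilon$ and rescaling $\epsilon$.

For the first example, let the density be at least $\varphi_0>0$ on its interval, and let its logarithm be $G$-Lipschitz with $G>0$. The integral (4.1) factors over coordinates. A coordinate shifted by $t$ contributes zero if the supports do not overlap, and otherwise at most $e^{bG|t|}(1-\varphi_0|t|)$. This is at most 1 for $b=\min\{1,\varphi_0/G\}$.

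For the second example, the integral is 0 if the deterministic parts differ, and 1 if the kernels coincide. Otherwise the model uses $p$ and the environment uses $p^\star\ne p$. As $b\to0$, the integral tends to $p^\star(\operatorname{supp}p)<1$. There are finitely many such pairs, so one $b>0$ works for all of them. ∎

### A.2 Proof of Proposition 4.4

Let $\hat P$ be the Gaussian with covariance $\sigma^2I_d$ centered at the mean of the extra samples. Two such Gaussians with means at distance $r$ are within $r/\sigma$ in total variation. Hence $\mathbb E\,\mathrm{TV}(\hat P,M^\star)\le\xi:=\delta/(TH^2)$, where we suppress $(h,x)$.

Use the alarm $c^M=(1-M(s')/\hat P(s'))_+$. Given $\hat P$, the silent kernel is
$$\min\{1,M/\hat P\}\,M^\star\le M+(M^\star-\hat P)_+ .$$
After averaging over $\hat P$, it splits into a part dominated by $M$ and a part of mass at most $\xi$. Silent prefixes that ever use the second part have mass at most $H\xi$. So the rule is $(1,H^2\xi)$-dominated, and $V^{\pi_j,M^\star}\ge V^{\pi_j,M_j}-\kappa_j-H\xi$.

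Given $\hat P$, the alarm probability is at most $\mathrm{TV}(\hat P,M)+\mathrm{TV}(\hat P,M^\star)$. Thus $E_j\le D(\pi_j,M_j)+2H\xi$. Proposition 3.3 gives the claim, since $TH^2\xi=\delta$ and $(H^2+3H)\xi\le4/T$. ∎

## B Proof of Theorem 6.1

We treat the finite case first. Let $\ell=p_1/p_0$ and $\Delta=\mathrm{TV}(p_0,p_1)$. Let $\chi\ge1$ be any upper bound on $\mathbb E_{p_0}(\ell-1)^2$. Set
$$\gamma=1-\frac1{10m},\quad\tau=\frac1{25m},\quad L=20m^2+1,\quad\beta=\frac{\Delta^2}{2\cdot10^6\chi m^4},\quad k=\Big\lceil\frac{70m}{\beta\Delta^2}\Big\rceil .$$
The horizon is $H=Lk+1=O(m^7)$.

For $1\le l\le L$ and $0\le r\le m$, put $\alpha_l=\gamma^{L-l}$ and $g_r=\gamma^{-2r}$. Then $\alpha_1\le e^{-2m}$, $1\le g_r\le5/4$, and $\gamma^{2m+1}\ge0.7$.

### B.1 Hiding a message in one block

For symbols $y=(y_1,\dots,y_k)$, let $\Lambda_0=1$. Call step $i$ *active* if $\Lambda_{i-1}\ge1-\tau$. Set
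$$\Lambda_i=\Lambda_{i-1}\big(1+\beta(\ell(y_i)-1)\big)$$
at active steps, and $\Lambda_i=\Lambda_{i-1}$ otherwise. Then $\Lambda_i\ge(1-\tau)(1-\beta)\ge1-2\tau$, so
$$1+g_r(\Lambda_i-1)\ge\gamma .\tag{B.1}$$

A *status* is either "clean" or a mark $r\in\{0,\dots,m\}$. The *keys* are independent uniform variables $U_i^r$ on $[0,1]$. To send "clean", draw every $y_i$ from $p_0$. To send $r$, draw $y_i$ from $p_1$ if $U_i^r<\beta_i^r$ and from $p_0$ otherwise. Here $\beta_i^r=0$ at inactive steps, and at active steps
$$\beta_i^r=\frac{\beta g_r\Lambda_{i-1}}{1+g_r(\Lambda_{i-1}-1)}=\beta\Big(1+\frac{g_r-1}{1+g_r(\Lambda_{i-1}-1)}\Big)\in[\beta,2\beta].$$

**Lemma B.1.**

*(a) Averaged over the keys, a block that sends $r$ has density $1+g_r(\Lambda_k-1)$ with respect to $p_0^{\otimes k}$.*

*(b) A decoder that sees $y$ and the keys recovers any status with error probability at most $\epsilon_0=(m+2)e^{-2m}$.*

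*Proof.* (a) The conditional density of $y_i$ given the earlier symbols is
$$1+\beta_i^r(\ell(y_i)-1)=\frac{1+g_r(\Lambda_i-1)}{1+g_r(\Lambda_{i-1}-1)},$$
and the product telescopes.

(b) We first bound the probability that $\Lambda_k<1-\tau$. Outside this event every step is active. Let $t=75m^2$. For $v\ge-\beta$, Taylor's theorem gives $(1+v)^{-t}\le1-tv+2t^2v^2$, because $(1-\beta)^{-t-2}\le2$. Under $p_0^{\otimes k}$, therefore,
$$\mathbb E\Lambda_k^{-t}\le\exp(2kt^2\beta^2\chi)\le e^m.$$
Markov's inequality bounds the probability by $e^{-t\tau+m}=e^{-2m}$. By (a), the same bound holds when a mark is sent, since the density is below 1 on this event.

Let $E=\{\ell>1\}$, so that $p_1(E)-p_0(E)=\Delta$. Define
$$Z_r=\sum_i\mathbf 1\{U_i^r<\beta\}\big(\mathbf 1\{y_i\in E\}-p_0(E)\big).$$
The decoder returns the smallest $r$ with $Z_r\ge k\beta\Delta/2$, or "clean" if there is none.

Each summand lies in an interval of length 1 and has conditional second moment at most $\beta$. If $r$ is sent, its conditional mean at an active step is $\beta\Delta$. If any other status is sent, its conditional mean is at most $2\beta^2\Delta\le\beta\Delta/4$.

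So when all steps are active, an error requires one of the $m+1$ centered sums to deviate by $k\beta\Delta/4$ in a specified direction. By Freedman's inequality (Appendix D), each deviation has probability at most $\exp(-k\beta\Delta^2/35)\le e^{-2m}$. ∎

### B.2 The environments

An episode starts with a seed $\omega$, uniform on a set of size $4^m$. It has $L$ blocks of $k$ steps, and each step emits one symbol. Only the first action $a_l\in\{0,1\}$ of block $l$ matters. One last step leads to success, with return 1, or to failure, with return 0.

The state stores the seed, the time, the symbols of the last completed block, and the action and symbols so far of the current block. Everything older is forgotten. The newest symbol is the noisy component of the state, and the rest is updated deterministically. The first and last states carry a dummy symbol drawn from $p_0$.

The model $M$ draws every symbol from $p_0$ and always succeeds. The class $\Pi$ consists of the $2^L$ fixed sequences $(a_l)$, with all other actions set to 0.

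An environment is given by a secret $\theta\in\{0,1\}^L$ and a table. For each seed, the table holds the keys of every block and a uniform coin for each random decision below. Define
$$\psi_l(r,y)=\gamma\,\frac{1+\alpha_l(\Lambda_k(y)-1)}{1+g_r(\Lambda_k(y)-1)}.$$
This lies in $[0,1]$. For $\Lambda_k\ge1$ this follows from $\alpha_l\le g_r$, and for $\Lambda_k<1$ from (B.1).

Block $l$ produces its symbols $y^l$ by sending a status $\sigma_l$. Let $\hat\sigma_l$ be the status decoded from $y^l$. The rules are as follows.

1. If $l=1$ or $a_l\ne\theta_l$, then $\sigma_l=0$ with probability $\alpha_l$. Otherwise $\sigma_l$ is clean.
2. If $l>1$, $a_l=\theta_l$ and $\hat\sigma_{l-1}=r<m$, then $\sigma_l=r+1$ with probability $\psi_{l-1}(r,y^{l-1})$. In all other cases with $l>1$ and $a_l=\theta_l$, the status is clean.
3. If $\hat\sigma_L=r$, the episode fails with probability $\gamma^{2(m-r)}\psi_L(r,y^L)$. In all other cases it succeeds.

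Once the table is fixed, every decision is a function of the current state and action. So the environment is Markov and has the required noise type. We draw $\theta$ and all table entries independently and uniformly.

**Coverability.** Fix the environment and a step in block $l$. Given the seed, the law of $y^{l-1}$ is determined by $\sigma_{l-1}$. Given also $y^{l-1}$ and $a_l$, the law of the current symbols is determined. Every occupancy is therefore dominated by one sum of probability measures, with a term for each value of $\sigma_{l-1}$, $a_l$ and the current action. The same holds at the last step. The coverability is thus at most $4(m+2)$.

**Accuracy.** Let $\pi^\star$ play $\theta$. Its real and imagined episodes can be coupled to agree unless $\sigma_1$ is a mark or a clean block is decoded wrongly. Averaged over the table, $\eta(\pi^\star,M)\le\alpha_1+L\epsilon_0$. By Markov's inequality, $\eta(\pi^\star,M)\le2^{-m}$ with probability $1-o(1)$ as $m\to\infty$. The family consists of the environments where this holds.

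### B.3 The observations do not reveal the secret

Let the algorithm use $n\le2^{m/2}$ episodes, and run its output as episode $n+1$.

Define the *ideal experiment* by using fresh table entries in each episode, and by using $\sigma$ in place of $\hat\sigma$ in the rules. It can be coupled with the real experiment until a seed repeats or a decoding error occurs. The coupling fails with probability at most $(n+1)^24^{-m}+(n+1)L\epsilon_0=o(1)$.

Within an episode, let $r_1=0$. For $l>1$, let $r_l=r_{l-1}+1$ if $a_l=\theta_l$, and $r_l=0$ otherwise.

**Lemma B.2.** *In the ideal experiment, condition on $\theta$ and on the learner's history through $a_l$. If $r_1,\dots,r_l\le m$, then $y^l$ has density $1+\alpha_l(\Lambda_k-1)$. If $r_1,\dots,r_L\le m$, the conditional failure probability at the last step is $\gamma^{2m+1}$.*

*Proof.* We show by induction that, conditionally, $\sigma_l=r_l$ with probability $\alpha_l/g_{r_l}$, and that $\sigma_l$ is clean otherwise. When $r_l=0$, this is rule 1.

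Suppose it holds at block $l$, and write $r=r_l$. By Lemma B.1(a), $y^l$ has density
$$1-\frac{\alpha_l}{g_r}+\frac{\alpha_l}{g_r}\big(1+g_r(\Lambda_k-1)\big)=1+\alpha_l(\Lambda_k-1).$$
By Bayes' rule, the posterior probability of the mark, multiplied by $\psi_l(r,y^l)$, is
$$\frac{\alpha_l}{g_r}\cdot\frac{1+g_r(\Lambda_k-1)}{1+\alpha_l(\Lambda_k-1)}\cdot\psi_l(r,y^l)=\frac{\gamma\alpha_l}{g_r}.$$
The learner's actions carry no further information about the status. For $l<L$, the last quantity equals $\alpha_{l+1}/g_{r+1}$, so rule 2 continues the induction. For $l=L$, rule 3 gives the failure probability $\gamma^{2(m-r)}\gamma/g_r=\gamma^{2m+1}$. ∎

Define the *null experiment* by drawing the blocks independently from these densities and failing with probability $\gamma^{2m+1}$, whatever the actions. By Lemma B.2, it can be coupled with the ideal experiment until some $r_l$ reaches $m+1$. In the null experiment the actions are independent of $\theta$. So this happens with probability at most $(n+1)L2^{-m-1}=o(1)$.

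Episode $n+1$ therefore succeeds with probability at most $0.3+o(1)$ in the real experiment. Restricting to the family changes this by $o(1)$. For large $m$, some environment in the family has $\mathbb E\,V^{\hat\pi,M^\star}\le0.4$. This proves case 1.

### B.4 Additive noise

Let $p_0=\varphi$, $p_1=\varphi(\cdot-t)$ and $\ell=p_1/p_0$. These determine $\Delta$, $\chi$, and hence $H$. Let $\xi=2^{-L-m}/(2H+2)$.

Choose a finite partition of $\mathbb R$ in which $\{\ell>1\}$ is a union of cells, and for which
$$\tilde p_1=\sum_Ip_1(I)\,p_0(\cdot\mid I)$$
is within $\xi$ of $p_1$ in total variation. Such a partition exists because simple functions approximate $\ell$ in $L^1(p_0)$. The induced laws $\bar p_0,\bar p_1$ on the cells have total variation $\Delta$ and $\chi^2$-divergence at most $\chi$. Build the finite instance from them.

Choose $G$ so that $p_0$ and $p_1$ each put mass at most $\xi$ outside $(-G/2,G/2)$. Identify the deterministic components $w$ of the finite states with distinct integers. Read $s\in\mathbb R$ as the state $(w,y)$ if $|s-Gw|<G/2$ and $s-Gw$ lies in cell $y$.

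If the finite system moves from that state according to $\delta_{w'}\otimes\bar p_e$ with $e\in\{0,1\}$, set $f(s,a)=Gw'+et$. At unreadable states set $f=0$. Apply this to the model and to every environment. The initial state is $Gw$ plus noise, and the return is 1 if the last state reads as success.

A finite episode can be *lifted* to $\mathbb R$ as it unfolds, by replacing $(w,y)$ with $Gw$ plus a draw from $p_0(\cdot\mid y)$. Under any strategy, the lifted episode and the additive-noise episode can be coupled with failure probability at most $2\xi$ per state. One $\xi$ accounts for replacing $p_1$ by $\tilde p_1$, and one for misreading the state. The total per episode is at most $2^{-L-m}$. The three claims follow.

- A learner for the additive system gives a learner for the finite one. So its value is at most $0.4+(n+1)2^{-L-m}\le1/2$ in some environment.
- We have $\eta(\pi^\star,M)\le2^{-m}+2\cdot2^{-L-m}\le2^{1-m}$.
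- The lifted occupancies have coverability at most $4m+8$. Each of the $2^L$ real occupancies exceeds its lifted version by a measure of mass at most $2^{-L-m}$. So the coverability is at most $4m+9$. ∎

## C Proof of Proposition 6.3

The states are pairs $(\omega,v)\in[W]\times\mathbb F_2^k$, together with an absorbing state $\bot$. The initial pair $(\omega,v_0)$ is uniform. There are $m$ blocks of $k$ steps, and step $i$ of a block adds the binary action to coordinate $i$ of $v$. The return is 1 unless the last state is $\bot$. The model follows these rules and never enters $\bot$. The policies are the fixed action sequences.

An environment has independent uniform secrets $\theta_1,\dots,\theta_m\in\mathbb F_2^k$ and independent $\mathrm{Bernoulli}(1/m)$ bits $\Phi(\omega,v)$. If block $l$ would end at $v_l$ with $\Phi(\omega,v_l+\theta_l)=1$, the environment moves to $\bot$ instead. Under a fixed action sequence, the state law is dominated by the uniform law plus a unit mass at $\bot$. So the coverability is at most 4.

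Let $\pi^\star$ add $\theta_l+\theta_{l-1}$ in block $l$, with $\theta_0=0$. Then $v_l+\theta_l=v_0$ for all $l$. Both error measures therefore equal the fraction of ones in $\Phi$. This fraction is at most $2/m$ with probability tending to 1 as $W\to\infty$. The family consists of the environments where this holds.

Run the algorithm's output as episode $n+1$. Compare with a null experiment in which each block fails on a fresh coin of bias $1/m$. The two agree until a seed repeats, or until $v_l+\theta_l=v_{l'}+\theta_{l'}$ for two blocks of one episode. In the null experiment the states are independent of the secrets. So this happens with probability at most
$$(n+1)^2/W+(n+1)m^22^{-k-1}\le0.05+o(1).$$
The null success probability is $(1-1/m)^m\le1/e$. For large $W$, the average value over the family is below $1/2$. ∎

## D Toolbox

**Proof of (2.1).** The first inequality holds because returns lie in $[0,1]$.

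For the second, couple the two episodes optimally at each step. Their first disagreement occurs at step $h$ with probability at most the $h$-th term of $D$.

For the third, that term equals $\mathrm{TV}(\rho_h^{\pi,M}\otimes M_h,\ \rho_h^{\pi,M}\otimes M_h^\star)$. Each of these two laws is within $\eta$ of $\rho_h^{\pi,M^\star}\otimes M_h^\star$. ∎

**Freedman's inequality** (Freedman, 1975). Let $S$ be a sum of martingale differences bounded by 1 in absolute value, whose conditional variances sum to at most $v$. Then, for $a>0$,
$$\Pr(S\ge a)\le\exp\Big(-\frac{a^2}{2v+2a/3}\Big).$$
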